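# Optimal Load of Two-dimensional Caching-aided Ultra-Dense Networks under Uncoded Placement: A Quartic Law and a Tiling Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-dimensional (2D) caching-aided ultra-dense network (UDN) of Cheng, Xu, Zhang and Wu under uncoded placement and arbitrary delivery. Each of $K$ cache nodes on a toroidal grid has room for $M$ of the $N$ files and serves a translate of $rC$, where $C$ is any centrally symmetric convex region. Let $h$ be the largest area of a hexagon in $C$, let $t=KM/N\ge1$, and let $\varepsilon=1-hr^2M/N$. We consider $U\le N$ evenly spread users, and assume that $\varepsilon$ exceeds a finite-size term, which vanishes when $r$ is large compared with the node and user spacings and small compared with the grid. If $C$ does not tile the plane, we prove that the optimal load is $\Theta(\varepsilon^4U/t)$. For disks, the load thus vanishes quartically at Kershner's covering density $2\pi/\sqrt{27}$. If $C$ tiles the plane, the optimal load is $\varepsilon^2U/t$ up to a factor $O(\log(e/\varepsilon))$. All constants depend only on $C$. For disks of fixed radius, a fixed memory ratio and $\Theta(K)$ independently located users, we also find the exact leading term of the optimal expected load as the grid grows.

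## I. Introduction

Much of the traffic in a mobile network consists of content that exists long before it is requested. Storing part of it near the users during quiet hours relieves the network during busy hours.

Maddah-Ali and Niesen (MN) [1] showed that caches also create multicast opportunities. With $K$ users, $N\ge K$ files and a cache of $M$ files per user, their scheme has load $(K-t)/(t+1)$ for integer $t=KM/N$. This is optimal under uncoded placement, that is, when caches store plain bits of the files [2], [3].

In a UDN the caches belong to access points, and a user reads several of them. Hachem, Karamchandani and Diggavi [4] modeled this by a ring on which each user reads $L$ consecutive nodes. Wan, Wei, Cheng and Caire [5] recently determined the optimal load of the ring under uncoded placement within a factor of $2$. Their load is a quadratic function of the memory deficit $1-LM/N$. Brunero and Elia [6] solved the combinatorial topology under uncoded placement, and Yang et al. [7] gave coloring-based schemes for arbitrary topologies.

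Much less is known in the plane. Zhang et al. [8] considered $L\times L$ access windows, and their grouping scheme has a load linear in the deficit $1-L^2M/N$. Cheng, Xu, Zhang and Wu [9] introduced the model studied here, in which a node serves all users within Euclidean distance $r$. For $\sqrt2/2\le r\le1$ they gave two schemes on the MN placement, called Schemes A and B, together with an asymptotic order-optimality analysis. Their users read at most four nodes.

This leaves open what a truly dense network, with heavily overlapping service regions, can achieve. We answer this question under uncoded placement, the setting of [9], for every centrally symmetric convex service region $rC$. The main contributions are as follows.

- **A quartic law.** Suppose that the users are evenly spread, $N\ge U$, $t\ge1$, and the deficit $\varepsilon=1-hr^2M/N$ is at least a constant multiple of the finite-size term $\eta$ in (1). If $C$ is neither a parallelogram nor a hexagon, the optimal load is $\Theta(\varepsilon^4U/t)$. This includes disks. For small $\varepsilon$, every delivery on the MN placement is worse by a factor $\Omega(\varepsilon^{-4})$.
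- **A tiling dichotomy.** Parallelograms and hexagons are exactly the shapes $C$ that tile the plane by translations. For them, under the same assumptions, the optimal load is $\varepsilon^2U/t$ up to a factor $O(\log(e/\varepsilon))$. This includes the windows of [8]. Hence $2$ and $4$ are the only possible exponents. Theorem 2 gives both laws for every $N$.
- **An exact limit for random users.** Take disks of fixed radius $r\ge\sqrt2/2$, a fixed ratio $M/N>0$, and $U=\Theta(K)$ independent uniform users with $N\ge U$. As both grid sides grow, the optimal expected load is $(q/(1-q)+o(1))\log K/\log\log K$, where $q$ is a minimum miss probability (Theorem 3).

The main new ingredient is a placement on a slowly and randomly deformed lattice. A small load needs the copies of a packet to cover the plane almost as efficiently as the best lattice does. Multicasting needs distant users to miss different packets, which a periodic placement prevents. The deformation meets both needs.

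We combine this placement with known tools. These are the acyclic converse of [2], [3], a product-form delivery in the style of [10], and the maximum distance separable (MDS) compression of Scheme B in [9], which goes back to [11]. The geometric inputs are from [12]–[15]. Repulsive placements were used in [16] to improve hit probabilities, without coded delivery. The order $\log K/\log\log K$ for random users who read one cache each is due to Malik et al. [17].

Section II gives the model and two coding lemmas. Section III presents the deformed lattice scheme and its converse. Section IV treats random users, and Section V concludes. The geometric proofs are in the appendices.

*Notation.* We write $|\cdot|$ for cardinality or area, $A+B$ for the Minkowski sum, and $x_+=\max\{x,0\}$. The norm with unit ball $C$ is $\|\cdot\|$. Outside Section IV, the constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $C$.

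## II. 2D Caching-aided UDN System and Shared-link Tools

### A. The 2D Caching-aided UDN System

Let $C=-C$ be a compact convex subset of $\mathbb R^2$ with nonempty interior. There are $K=K_1K_2$ cache nodes at the integer points of the torus $\mathbb T=\mathbb R^2/(K_1\mathbb Z\times K_2\mathbb Z)$, and $U$ cache-less users at points of $\mathbb T$. A user reads the node at $g$ free of charge if it lies in $g+rC$. A server holds $N$ files $W_1,\dots,W_N$ of $F$ bits each.

- **Placement phase:** Each node stores at most $MF$ bits of the library, uncoded, before the demands are known.
- **Delivery phase:** Each user $u$ requests a file $W_{d_u}$. Knowing the positions and demands, the server broadcasts an arbitrary function of the library. Every user must then recover its file.

The load is the worst-case broadcast length divided by $F$. Its infimum over all $F$ and all schemes is denoted by $R_{\rm u}$. We put $\mu=M/N$ and $t=K\mu$.

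**Definition 1.** For $w\ge1$, the users are *$w$-regular* if every half-open axis-parallel square of side $w$ contains between $\frac12Uw^2/K$ and $2Uw^2/K$ of them.

Every nonempty $\mathbb Z^2$-periodic population is $1$-regular. This covers [8], which has one user per grid point. It also covers [9], which has one user per possible access set, because these users can be positioned periodically when the grid is large compared with $r$. By Chernoff's bound, independent uniform users are $w$-regular with high probability once $Uw^2/K$ is a large multiple of $\log K$.

In Section III the converse allows the placement to depend on the user positions. The placements that we construct do not depend on them.

### B. Two Lemmas from Shared-link Caching

Given a placement, let $X$ be the set of nodes that store a uniformly random bit of the library. Then $\mathbb E|X|\le t$. The users who cannot read this bit are those in the *vacant set* $V=\mathbb T\setminus(X+rC)$.

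**Lemma 1** (Acyclic bound [2], [3]). If $S_1,\dots,S_J$ are disjoint sets of users with at most $N$ members in total, then every delivery for this placement has load
$$R\ge\sum_{j=1}^J|S_j|\,\Pr(S_1\cup\dots\cup S_j\subseteq V).$$

*Proof.* Give these users distinct demands. For $u\in S_j$, mark the bits of $W_{d_u}$ that no user in $S_1\cup\dots\cup S_j$ can read. Every marked bit readable by $S_j$ belongs to a file requested in $S_1\cup\dots\cup S_{j-1}$. So the broadcast and the unmarked bits determine the files of $S_1,S_2,\dots$ in turn. Hence $RF$ is at least the number of marked bits. Averaging over uniformly random distinct demands gives the claim. ∎

For the next lemma, split each file into equal *layers*. Split each layer into equal packets indexed by $\omega\in\mathbb Z_m^G$, where $G$ is a finite set. All files are placed in the same way. A *key* of user $u$ in a layer is a set $G_u\subseteq G$ together with a vector $k_u\in\mathbb Z_m^{G_u}$, such that $u$ reads packet $\omega$ of that layer whenever $\omega|_{G_u}=k_u$.

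**Lemma 2.** Suppose that in each layer some users are declared *exposed*, and that:

1. every unexposed user reads the whole layer;
2. every exposed user has a key with $|G_u|=b$, and each $g\in G$ lies in at most $n$ of the keys of that layer;
3. each user is exposed in at most a fraction $\beta$ of the layers.

Then the load $\beta\min\{N,\,bnm^b\}$ is achievable.

*Proof.* Fix a layer. Each set $G_u$ meets at most $b(n-1)$ others. Greedy coloring therefore divides the exposed users into at most $bn$ classes, within which the sets $G_u$ are disjoint.

For $y\in\mathbb Z_m^b$, let $y^{u}\in\mathbb Z_m^G$ equal $y$ on $G_u$, in a fixed order, and zero elsewhere. For each class, each $\omega$ and each $y$, form
$$\bigoplus_{u\text{ in the class}:\ \omega|_{G_u}=k_u}W_{d_u}[\omega+y^{u}].$$
A user $u$ in this sum reads all other terms, because their indices still equal $k_u$ on $G_u$. As $\omega$ and $y$ vary, it obtains every packet of this layer of its file.

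These sums have total length at most $bnm^b$ layers. Alternatively, one can list this layer of all $N$ files. So each layer has a message of length $\min\{N,bnm^b\}$ layers, after padding, that serves its exposed users. Its unexposed users can compute this message themselves.

If there are $P$ layers, broadcast $\lfloor\beta P\rfloor$ parity symbols of a systematic MDS code whose information symbols are the $P$ messages. Such a code exists for suitable large $F$. Each user lacks at most $\lfloor\beta P\rfloor$ messages and hence recovers them all. ∎

## III. The Deformed Lattice Scheme for the 2D Caching-aided UDN System

We first divide the service regions into two classes. We then describe the scheme and prove its converse.

### A. The Classification of Service Regions

Let $h$ be the largest area of a convex polygon with at most six sides contained in $C$. By Dowker's theorem [12], the maximum is attained by a polygon $H_0=-H_0$. Every centrally symmetric convex polygon with at most six sides tiles the plane by the translations of a lattice.

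We call $C$ a *tile* if it is a parallelogram or a hexagon, that is, if $C=H_0$. For $w$-regular users, define
$$\varepsilon=1-hr^2\mu,\qquad \eta=\max\Big\{\frac wr,\frac r{K_1},\frac r{K_2}\Big\},\qquad \varphi=\begin{cases}\varepsilon,&C\text{ a tile},\\ \varepsilon^2,&\text{otherwise}.\end{cases}\tag{1}$$
Throughout this section $\eta\le1/c_0$ and $|\varepsilon|\ge c_0\eta$. Here $c_0$ is a large constant depending only on $C$, chosen after all other constants.

In the proofs we divide all lengths by $r$. The service region becomes $C$, and the node grid has mesh $1/r$. The torus has the fundamental rectangle $Q=[0,K_1/r)\times[0,K_2/r)$, whose sides are at least $1/\eta$. The density of users and the permitted density of copies of a bit become
$$\lambda=\frac{U}{|Q|},\qquad \nu=\frac{t}{|Q|}=\frac{1-\varepsilon}{h},\qquad\text{so that}\quad\frac\lambda\nu=\frac Ut.$$

Let $Q_w$ be the half-open square of side $w/r\le\eta$ centered at the origin. Integrating Definition 1 over the translates of $Q_w$ gives, for measurable $S\subseteq\mathbb T$,
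$$\tfrac\lambda2\,\big|\{z:z+Q_w\subseteq S\}\big|\ \le\ \#\{\text{users in }S\}\ \le\ 2\lambda\,|S-Q_w|.\tag{2}$$

The next lemma separates the two classes. It is proved in Appendix A.

**Lemma 3.** There are constants $\alpha\ge1$ and $0<\varepsilon_0\le1/(8\alpha)$ with the following property. For $0<\varepsilon\le\varepsilon_0$ there is a convex polygon $H=-H$ with at most six sides such that, with $B=H\setminus(1-2\varepsilon)C$,
$$|H|\ge(1+2\varepsilon)h,\qquad H\subseteq(1+\alpha\varepsilon)C,\qquad |B+(\alpha+3)\varepsilon C|\lesssim\varphi .$$

### B. The Coded Caching Scheme

**From the plane to the torus.** Suppose that we are given finite sets $Y_\omega\subset\mathbb R^2$, for $\omega\in\mathbb Z_m^G$, of average size at most $\nu|Q|=t$. Round each point to a nearest point of $r^{-1}\mathbb Z^2$ and project it to $\mathbb T$. This gives sets of nodes $X_\omega$. Rounding moves a point by at most $\xi=O(\eta)$ in the norm $\|\cdot\|$, and $\xi\le|\varepsilon|/2$ when $c_0$ is large.

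Use one layer for each of the $K$ grid translations $\tau$, and store packet $\omega$ of layer $\tau$ at the nodes $X_\omega+\tau$. Each node then stores at most a fraction $t/K=\mu$ of every file.

The *position* of user $u$ in layer $\tau$ is the representative $z\in Q$ of $u-\tau$. The user reads packet $\omega$ of this layer if
$$\|z-y\|\le1-\xi\quad\text{for some }y\in Y_\omega.\tag{3}$$

It remains to choose the sets $Y_\omega$. We begin with the main range, $c_0\eta\le\varepsilon\le\varepsilon_0$.

**The placement phase.** Take $H$ and $B$ from Lemma 3, and let $\Lambda$ be a lattice with which $H$ tiles the plane. Put $\sigma=(\alpha+2)\varepsilon$. Let $\Lambda_Q$ consist of the $a\in\Lambda$ for which $a+H$ meets $Q+\sigma C$. These tiles lie within distance $O(1)$ of $Q$, so
$$|\Lambda_Q|\le\frac{(1+O(\eta))|Q|}{(1+2\varepsilon)h}\le\frac{(1-\varepsilon)|Q|}{h}=\nu|Q|.$$
The second inequality uses $(1-\varepsilon)(1+2\varepsilon)\ge1+\varepsilon/2$ and $\varepsilon\ge c_0\eta$.

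Choose a set $\mathcal E\subseteq\sigma C$ of $m=O(1)$ points such that every point of $\sigma C$ is within norm $\varepsilon$ of one of them. Identify $\mathcal E$ with $\mathbb Z_m$. For a large constant $\ell$, let $G$ be the set of corners of those cells of the grid $\ell\mathbb Z^2$ that meet $\Lambda_Q$.

Given $\omega\in\mathcal E^G$, define a displacement field $\Delta_\omega:\mathbb R^2\to\sigma C$ as follows. It equals $\omega_g$ at each $g\in G$, equals zero at the other points of $\ell\mathbb Z^2$, and is interpolated bilinearly in each cell. Its Lipschitz constant for $\|\cdot\|$ is $O(\sigma/\ell)$. We fix $\ell$, depending only on $C$, so that this constant is at most $\varepsilon/2$. Finally, set
$$Y_\omega=\{a+\Delta_\omega(a):a\in\Lambda_Q\}.$$

**The delivery phase.** Declare a user exposed in a layer if its position lies in
$$E=\Lambda+B+\sigma C.$$
We verify the three hypotheses of Lemma 2.

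1. *Unexposed users read every packet.* Let $z\in Q\setminus E$ and fix $\omega$. Since $\Delta_\omega$ is a contraction, there is a point $z'$ with $z=z'+\Delta_\omega(z')$. Choose $a\in\Lambda$ with $z'\in a+H$. Then $a\in\Lambda_Q$. Also $z'-a\notin B$, because $z\notin E$. Thus $\|z'-a\|\le1-2\varepsilon$, and
$$\|z-a-\Delta_\omega(a)\|\le\|z'-a\|+\|\Delta_\omega(z')-\Delta_\omega(a)\|\le1-\varepsilon.$$
So (3) holds.

2. *Exposed users have keys.* For an exposed user at $z$, choose $a\in\Lambda_Q$ with $y=z-a\in H$. The point $y'=\sigma y/(1+\alpha\varepsilon)$ lies in $\sigma C$, and
$$\|y-y'\|\le1+\alpha\varepsilon-\sigma=1-2\varepsilon.$$
Hence $\|y-e\|\le1-\varepsilon$ for some $e\in\mathcal E$. Let $G_u$ be the four corners of a cell containing $a$. If $\omega$ equals $e$ at all four, then $\Delta_\omega(a)=e$ and (3) holds. This is a key with $b=4$.

   A given $g\in G$ is used only by exposed users within distance $O(1)$ of $g$. By Lemma 3, the set $E+\varepsilon C$ has area $O(\varphi)$ in any region of diameter $O(1)$. Since $\pm Q_w\subseteq\varepsilon C$, inequality (2) gives $n=O(\lambda\varphi)$.

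3. *Each user is rarely exposed.* As $\tau$ varies, the positions of one user form a grid of mesh $1/r$ in $Q$. The squares of side $1/r$ centered at its exposed positions have disjoint interiors. They lie in $E+\varepsilon C$ and within distance $1$ of $Q$. Their total area is therefore $O(\varphi|Q|)$, which gives $\beta=O(\varphi)$.

Lemma 2 now gives a load $O(\varphi\min\{N,\lambda\varphi\})$. In this range $\nu\asymp1$, so $\lambda\asymp U/t$.

**The remaining ranges.** Suppose that $\varepsilon_0<\varepsilon<1$. Fix a constant $\ell_0>0$ with $[0,\ell_0]^2\subseteq\frac12C$. Let $G$ consist of the $O(|Q|)$ points $a\in\ell_0\mathbb Z^2$ whose cells $a+[0,\ell_0)^2$ meet $Q$. Take
$$m=\lceil|G|/(\nu|Q|)\rceil=O(1/\nu),\qquad Y_\omega=\{a\in G:\omega_a=0\}.$$
Declare all users exposed. A user in the cell of $a$ has the key $\omega_a=0$. Lemma 2 with $b=\beta=1$ and $n=O(\lambda)$ gives the load $O(\min\{N,\lambda/\nu\})$. Here $\varphi\asymp1$.

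Suppose finally that $\varepsilon\le-c_0\eta$. Tile the plane by translates of $(1-\xi)H_0$, and let $Y$ be the set of centers of the tiles that meet $Q$. Then $|Y|\le(1+O(\eta))|Q|/h\le\nu|Q|$. Condition (3) holds for every $z\in Q$, so nothing has to be sent.

We have proved the following result.

**Theorem 1** (Deformed lattice scheme). For every $C$ there is a constant $c_0$ such that the following holds for $w$-regular users, $\mu>0$ and $\eta\le1/c_0$. If $\varepsilon\le-c_0\eta$, then $R_{\rm u}=0$. If $\varepsilon\ge c_0\eta$, then
$$R_{\rm u}\lesssim\varphi\min\{N,\ \varphi U/t\}.$$

### C. Performance Analyses

Assume that $t\ge1$ and $\varepsilon\ge c_0\eta$. Consider any uncoded placement and any delivery of load $R$.

For a test set $D$, let $n_D$ be the least number of users in a translate of $D$. Let $z$ be uniform on $\mathbb T$ and independent of $X$. Apply Lemma 1 with $J=1$ to $\min\{N,n_D\}$ users of $z+D$, and average over $z$. This gives
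$$R\ge\min\{N,n_D\}\,\Pr(z+D\subseteq V).\tag{4}$$

The next two lemmas provide large test sets that are often vacant. They are proved in Appendices B and C.

**Lemma 4.** Let $X$ be a random finite subset of $\mathbb T$ with $\mathbb E|X|\le\nu|Q|$. For every $s\ge0$,
$$\Pr\big(z\notin X+(1+s)C\big)\ge\tfrac1{16}\big(1-\nu h(1+s)^2\big)_+^2 .$$

**Lemma 5.** Let $C$ be a tile and $\mathbb E|X|\le\nu|Q|$. There is a parallelogram $D$, with sides parallel to sides of $C$ and of lengths between $\Omega(\varepsilon)$ and $1$, such that
$$|D|\asymp\varepsilon,\qquad\Pr(z+D\subseteq V)\gtrsim\frac{\varepsilon}{\log(e/\varepsilon)}.$$

Put $A=|[0,1]^2+C|$. We distinguish three cases.

*Case 1: $\nu\le1/(2A)$.* Let $D$ be a union of $k=\lfloor1/(2\nu A)\rfloor$ disjoint half-open unit squares. They fit in $Q$, because $\nu|Q|=t\ge1$ implies $k\le|Q|/2$. A union bound gives
$$\Pr(z+D\not\subseteq V)\le\nu|D+C|\le\nu kA\le\tfrac12.$$
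By (2), $n_D\gtrsim\lambda/\nu$. Hence $R\gtrsim\min\{N,U/t\}$, which implies both lower bounds of Theorem 2 below.

In the other two cases $\nu>1/(2A)$, so $\lambda\asymp U/t$.

*Case 2: $C$ is not a tile.* Take $D=sC$ with $s=\varepsilon/4$. By convexity and symmetry, $z+D\subseteq V$ holds exactly when $z\notin X+(1+s)C$. Moreover,
$$\nu h(1+s)^2=(1-\varepsilon)(1+\varepsilon/4)^2\le1-\varepsilon/2 .$$
Lemma 4 shows that the probability in (4) is at least $\varepsilon^2/64$. Since $\varepsilon\ge c_0\eta$, inequality (2) gives $n_D\gtrsim\lambda\varepsilon^2$. Thus $R\gtrsim\varepsilon^2\min\{N,\lambda\varepsilon^2\}$.

*Case 3: $C$ is a tile.* Take $D$ from Lemma 5. For large $c_0$ its sides are much longer than $\eta$, so (2) gives $n_D\gtrsim\lambda\varepsilon$. Thus $R\gtrsim\varepsilon\min\{N,\lambda\varepsilon\}/\log(e/\varepsilon)$.

Together with Theorem 1, this proves our main result.

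**Theorem 2** (Quartic law and tiling dichotomy). For every centrally symmetric convex region $C$ there is a constant $c_0$ such that the following holds. Let the users be $w$-regular, let $t\ge1$, and let $\varepsilon\ge c_0\eta$, with $\varepsilon$ and $\eta$ as in (1).

(a) If $C$ is neither a parallelogram nor a hexagon, then
$$R_{\rm u}\asymp\varepsilon^2\min\Big\{N,\ \varepsilon^2\,\frac Ut\Big\}.$$

(b) If $C$ is a parallelogram or a hexagon, then
$$\frac{\varepsilon}{\log(e/\varepsilon)}\min\Big\{N,\ \varepsilon\,\frac Ut\Big\}\ \lesssim\ R_{\rm u}\ \lesssim\ \varepsilon\min\Big\{N,\ \varepsilon\,\frac Ut\Big\}.$$

The implied constants depend only on $C$.

**Remark 1** (The MN placement). Assume also that $N\ge U$, $\varepsilon\le1/2$ and $t$ is an integer. Under the MN placement, $X$ is a uniform $t$-subset of the nodes. It avoids the $O(r^2)$ nodes in $z+2C$ with probability at least $(1-2\mu)^{O(r^2)}\gtrsim1$. By (4) with $D=C$, every delivery then has load $\gtrsim U/t$. The gains in Theorem 2 therefore require a different placement.

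### D. Examples for Theorem 2

In both examples the hypotheses of Theorem 2 hold and $N\ge U$.

**Example 1** (Disks [9]). For the unit disk, $h=3\sqrt3/2$. Let $\theta=2\pi/\sqrt{27}\approx1.209$, which is Kershner's minimum density for covering the plane by equal disks [18]. Then
$$R_{\rm u}\asymp\frac Ut\Big(1-\frac{\pi r^2M}{\theta N}\Big)^4 .$$
Each user reads $\pi r^2(1+O(1/r))$ nodes. An MDS-coded placement as in [4] therefore has zero load once $\pi r^2M/N\ge1+O(1/r)$. In the dense limit, uncoded placement needs about $20.9\%$ more memory to reach zero load. Between the two thresholds it is not within any finite factor of the best coded placement.

**Example 2** (Square windows [8]). Let $C$ be the square of side $1$ and let $r=L$ be an integer. Put one user at the same generic point of each grid cell, so that it reads an $L\times L$ window. Then $\varepsilon=1-L^2M/N$, and
$$\frac{N}{M}\cdot\frac{\varepsilon^2}{\log(e/\varepsilon)}\ \lesssim\ R_{\rm u}\ \lesssim\ \frac NM\,\varepsilon^2 .$$

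## IV. An Asymptotically Exact Scheme for Randomly Located Users

### A. Research Motivation

When the radius is fixed and users are scattered at random, the most crowded spots determine the load, and Theorem 2 does not apply. In this regime the exact leading constant can be found.

We return to the original unit of length. Let $C$ be the unit disk, and fix $r\ge\sqrt2/2$ and $\mu\in(0,1]$. The users are independent and uniform on $\mathbb T$, and $N\ge U$. We let $K_1,K_2\to\infty$ with $U/K$ bounded away from $0$ and $\infty$. The placement is chosen before the positions are drawn. Let $\bar R_{\rm u}$ be the infimum of the expected load.

Let $\mathcal A$ be the family of access sets $\mathbb Z^2\cap(z+rC)$ that occur for a set of positions $z$ of positive area. Its members are nonempty, and there are finitely many up to translation. Define
$$q=\inf_{X}\ \max_{A\in\mathcal A}\Pr(X\cap A=\emptyset),\tag{5}$$
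where $X$ ranges over the translation-invariant random subsets of $\mathbb Z^2$ with $\Pr(0\in X)\le\mu$. Choosing nodes independently shows that $q\le1-\mu$.

Put $\Gamma=\log K/\log\log K$. The number of users in a region of fixed positive area is binomial with mean $\Theta(1)$. It is at least $s$ with probability at most $O(1)^s/s!$. For fixed $\gamma>0$, it is at least $\gamma\Gamma$ with probability $K^{-\gamma+o(1)}$. Two standard balls-into-bins facts follow (cf. [19]).

- **(F1)** The expected maximum number of users in a square of fixed side is at most $(1+o(1))\Gamma$. This is a union bound over $K$ slightly larger squares.
- **(F2)** Fix $J$ and $\gamma>0$. Among $K$ disjoint regions of the same fixed positive area, with probability $1-o(1)$ at least $J$ contain $(1-\gamma)\Gamma$ users or more. This follows from Chebyshev's inequality, since the corresponding events are pairwise negatively correlated.

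### B. The Scheme and Its Converse

**The placement phase.** Fix a small $\gamma>0$, and choose $X$ within $\gamma$ of the infimum in (5). Replace it by the empty set with probability $\gamma$. Its density is now at most $(1-\gamma)\mu$, and its miss probabilities are at most $q+2\gamma$.

Partition the grid into rectangular blocks with sides between $\ell$ and $2\ell$. In each block use an independent copy of $X$, restricted to that block. Add all nodes within distance $2r$ of a node in another block. For a large fixed $\ell$, the expected fraction of selected nodes is at most $(1-\gamma)\mu+O(r/\ell)<\mu$.

After a small perturbation, the block distributions are rational and have miss probabilities at most $q'=q+3\gamma<1$. Split each layer into parts proportional to the product distribution, and store each part at the selected nodes. As in Section III-B, use one layer for each grid translation, so that every node meets the memory constraint.

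**The delivery phase.** Fix a layer. A user whose access set meets two blocks reads the whole layer. Serve the other users in rounds, with at most one user per block in each round.

Within a round, let $\mathcal G_u$ be the event that the copy of $X$ in the block of $u$ meets the access set of $u$. These events are independent, with probabilities $p_u\ge1-q'$. Let $W_{i,S}$ be the part of this layer of file $i$ on which exactly the events $\mathcal G_u$, $u\in S$, hold. Let $P_S$ be its relative size.

As in decentralized caching [20], send $\bigoplus_{u\in S}W_{d_u,S\setminus\{u\}}$ for every nonempty $S$, padding with zeros. Each user in $S$ reads all terms but its own. The sum has relative length
$$\max_{u\in S}P_S\,\frac{1-p_u}{p_u}\le P_S\,\frac{q'}{1-q'}.$$
So a round costs at most $q'/(1-q')$ layers. By (F1),
$$\bar R_{\rm u}\le(1+o(1))\,\Gamma\,\frac{q'}{1-q'}.$$

**The converse.** Take any uncoded placement, with $X$ as in Section II-B. Translate $X$ by a uniform grid vector and lift it periodically to $\mathbb Z^2$. The result is admissible in (5). Hence for some $A\in\mathcal A$, the fraction $Z$ of translates of $A$ that avoid $X$ satisfies $\mathbb EZ\ge q$.

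Consider the $K$ disjoint regions whose access sets are the translates of $A$. Order them by their numbers of users, breaking ties at random. By symmetry, the first $J$ regions form a uniform $J$-tuple of distinct translates, independent of the sorted counts.

Apply Lemma 1 to the users of these $J$ regions. For fixed $J$, sampling with and without replacement differ by $O(J^2/K)$ in total variation. So (F2) and Jensen's inequality bound the expected load below by
$$(1-\gamma-o(1))\,\Gamma\sum_{j=1}^J\big(\mathbb EZ^j-o(1)\big)\ \ge\ \Big((1-\gamma)\sum_{j=1}^Jq^j-o(1)\Big)\Gamma .$$
The error terms are uniform over placements, because $\mathcal A$ is finite up to translation. Letting $\gamma\to0$ and $J\to\infty$ in the two bounds proves the following theorem.

**Theorem 3** (Random users). Consider disks of fixed radius $r\ge\sqrt2/2$, a fixed $\mu\in(0,1]$, and $U=\Theta(K)$ independent uniform users with $N\ge U$. As $K_1,K_2\to\infty$,
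$$\bar R_{\rm u}=\Big(\frac q{1-q}+o(1)\Big)\frac{\log K}{\log\log K},$$
where $q$ is given by (5).

**Remark 2** (The radii of [9]). For $\sqrt2/2\le r<1$, the family $\mathcal A$ contains a singleton. Hence $q=1-\mu$, and the leading constant is $N/M-1$.

For $r=1$, every access set contains two adjacent nodes, and such a pair belongs to $\mathcal A$. A union bound gives $q\ge(1-2\mu)_+$. A randomly translated checkerboard, used with probability $\min\{1,2\mu\}$, attains this value. The leading constant is then $(N/(2M)-1)_+$.

## V. Conclusion

For evenly spread users and uncoded placement, the load of a dense 2D UDN vanishes at a memory set by the largest hexagon in the service region. Below this threshold, and outside a finite-size window, it follows a quartic law unless the region tiles the plane. For tiles it follows a quadratic law up to a logarithm. For random users and disks of fixed radius, we found the exact leading term.

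The constants in Theorem 2 are not optimized, and its hypotheses require a large radius. The logarithmic gap for tiles and the behavior in the window $|\varepsilon|<c_0\eta$ remain open.

## Appendix A: The Proof of Lemma 3

If $C$ is a tile, take $H=(1+\varepsilon)C$, $\alpha=1$ and $\varepsilon_0=1/8$. Then $B+4\varepsilon C$ lies in $(1+5\varepsilon)C\setminus(1-6\varepsilon)C$, which has area $O(\varepsilon)$. The other two properties are immediate.

Now suppose that $C$ is not a tile, so $H_0\ne C$. Then $H_0$ has six sides. Otherwise, adding a pair of points $\pm p\in C\setminus H_0$ would give a larger polygon with at most six sides.

Not all sides of $H_0$ lie on the boundary of $C$, since that would force $H_0=C$. By convexity, some side $I$ has its midpoint $p$ in the interior of $C$. Write
$$H_0=\{|\psi_1|\le1,\ |\psi_2|\le1,\ |\psi_3|\le1\}$$
with linear functionals $\psi_i$, where $\psi_3=1$ on $I$. Move the sides $\pm I$ outward by setting
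$$H_s=\{|\psi_1|\le1,\ |\psi_2|\le1,\ |\psi_3|\le1+s\}\subseteq(1+s)C.$$
For small $s>0$, the set $H_s\setminus H_0$ consists of two trapezoids of height $\Theta(s)$ on the bases $\pm I$. In particular, $|H_s|\ge(1+cs)h$ for a constant $c>0$.

For some constant $\gamma>0$, the set $C$ contains the triangle with base $I$ and apex $(1+\gamma)p$. The legs of this triangle and of the trapezoid on $I$ leave the endpoints of $I$ in fixed directions not parallel to $I$. So the part of the trapezoid outside the triangle lies within distance $O(s)$ of these endpoints. By symmetry, $H_s\setminus C$ lies in four disks of radius $O(s)$.

Take $\alpha=\max\{1,12/c\}$ and $H=(1-2\varepsilon)H_{\alpha\varepsilon}$. For small enough $\varepsilon_0$,
$$|H|\ge(1-4\varepsilon)(1+12\varepsilon)h\ge(1+2\varepsilon)h,$$
and $H\subseteq(1+\alpha\varepsilon)C$. Finally, $B=(1-2\varepsilon)(H_{\alpha\varepsilon}\setminus C)$ lies in four disks of radius $O(\varepsilon)$. Hence $|B+(\alpha+3)\varepsilon C|=O(\varepsilon^2)$. ∎

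## Appendix B: The Proof of Lemma 4

We use the following theorem of G. Fejes Tóth [14]. The case of disks is due to L. Fejes Tóth [13].

> Let $f(a)$ be the largest area of the intersection of $C$ with a convex polygon that has area $a$ and at most six sides. Let $\bar f$ be the least concave majorant of $f$. Then $k$ translates of $C$ cover an area of at most $k\bar f(|\Pi|/k)$ of any convex polygon $\Pi$ with at most six sides.

The theorem holds for congruent non-crossing copies of $C$, and translates never cross.

Let $P$ be a convex polygon with at most six sides and area $a>h$. Choose $p\in P$ of largest norm $\rho$. Since $P/\rho\subseteq C$, we have $\rho\ge\sqrt{a/h}>1$.

For $0<\gamma<(1-1/\rho)/2$, the set $(1-\gamma)p+\gamma P$ lies in $P$. All its points have norm at least $(1-2\gamma)\rho>1$, so it is disjoint from $C$. Therefore
$$|P\setminus C|\ge\frac a4\Big(1-\sqrt{h/a}\Big)^2\ge\frac{(a-h)^2}{16a}.$$
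It follows that $f(a)\le a-(a-h)_+^2/(16a)$ for all $a>0$. The right side is concave, so it also bounds $\bar f$. Thus $k$ translates of $C$ leave uncovered at least a fraction
$$\tfrac1{16}\big(1-kh/|\Pi|\big)_+^2$$
of $\Pi$.

Apply this to $(1+s)C$, for which $h$ becomes $(1+s)^2h$. Lift $X$ periodically to the plane and let $\Pi$ be a square whose side tends to infinity. The number of translates that meet $\Pi$ is $(|X|/|Q|+o(1))|\Pi|$. So the uncovered fraction of $\mathbb T$ is at least
$$\tfrac1{16}\big(1-(1+s)^2h|X|/|Q|\big)_+^2 .$$
This expression is convex and nonincreasing in $|X|$, and Jensen's inequality completes the proof. ∎

## Appendix C: The Proof of Lemma 5

Let $e_1,e_2$, and also $e_3$ if $C$ is a hexagon, be unit vectors in the directions of the sides of $C$. Let $\Pi_0$ be the parallelogram spanned by $e_1$ and $e_2$, and put $\Pi=z+\Pi_0$. For large $c_0$, the set $\Pi+2C$ embeds in the torus, so we may argue in the plane.

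Since $|C|=h$,
$$\mathbb E|V\cap\Pi|\ge(1-\nu h)|\Pi_0|=\varepsilon|\Pi_0|.$$
The number $k$ of translates $x+C$, $x\in X$, that meet $\Pi$ satisfies $\mathbb Ek\le\nu|\Pi_0+C|=O(1)$.

The boundary of a union of $k$ translates of a fixed convex polygon has $O(k)$ vertices and edges [15]. So $V\cap\Pi$ has $O(k+1)$ vertices and edges. From each vertex, draw segments in the directions $\pm e_1$ through the interior of $V\cap\Pi$ until they reach its boundary. This cuts $V\cap\Pi$ into $O(k+1)$ trapezoids, some of which may be triangles. Their bases are parallel to $e_1$, and their legs are parallel to $e_2$ or $e_3$.

In each trapezoid, take the open parallelogram spanned, at one end of the longer base, by half of that base and half of the adjacent leg. It lies in the trapezoid and has at least a quarter of its area. We obtain disjoint vacant parallelograms whose expected number is $O(1)$ and whose expected total area is at least $\varepsilon|\Pi_0|/4$.

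For one of these parallelograms, let $p$ be the length of the side parallel to $e_1$, and let $p'$ be the other side length. Then $p,p'\le2$, and the area is at most $pp'$. For a small enough constant $c_1>0$, those with $pp'<c_1\varepsilon$ have expected total area at most $\varepsilon|\Pi_0|/8$. Discard them. The rest satisfy $c_1\varepsilon/2\le p\le2$.

Classify the rest by their second direction and by the power of two $a$ with $a\le p<2a$. There are $O(\log(e/\varepsilon))$ classes. So one class has expected total area $\gtrsim\varepsilon/\log(e/\varepsilon)$.

Let $D$ be a parallelogram with a vertex at the origin, the two directions of this class, and side lengths $a/2$ and $c_1\varepsilon/(4a)$. Both lengths are $\Omega(\varepsilon)$, and $|D|\asymp\varepsilon$. For every member $P$ of the class, these lengths are at most $p/2$ and $p'/2$ respectively, and hence at most $1$.

The points $y$ with $y+D\subseteq P$ therefore form a subset of $P$ of area at least $|P|/4$. Summing over the class gives
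$$|\Pi_0|\,\Pr(z+D\subseteq V)=\mathbb E\,\big|\{y\in\Pi:y+D\subseteq V\}\big|\gtrsim\frac{\varepsilon}{\log(e/\varepsilon)} .\qquad∎$$

## References

[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[2] K. Wan, D. Tuninetti, and P. Piantanida, "An index coding approach to caching with uncoded cache placement," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[3] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "The exact rate-memory tradeoff for caching with uncoded prefetching," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[4] J. Hachem, N. Karamchandani, and S. N. Diggavi, "Coded caching for multi-level popularity and access," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[5] K. Wan, H. Wei, M. Cheng, and G. Caire, "The exact optimal delivery scheme for the cyclically $L$-separated placement in multi-access coded caching," arXiv:2611.21006.

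[6] F. Brunero and P. Elia, "Fundamental limits of combinatorial multi-access caching," arXiv:2110.07426.

[7] T. Yang, K. Wan, M. Cheng, X. Yi, R. C. Qiu, and G. Caire, "A low-complexity framework for multi-access coded caching systems with arbitrary user-cache access topology," arXiv:2601.10175.

[8] M. Zhang, K. Wan, M. Cheng, and G. Caire, "Coded caching for two-dimensional multi-access networks," arXiv:2201.11465.

[9] M. Cheng, J. Xu, M. Zhang, and Y. Wu, "Coded caching schemes for two-dimensional caching-aided ultra-dense networks," arXiv:2212.12992.

[10] Q. Yan, M. Cheng, X. Tang, and Q. Chen, "On the placement delivery array design for centralized coded caching scheme," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[11] Y. Birk and T. Kol, "Coding on demand by an informed source (ISCOD) for efficient broadcast of different supplemental data to caching clients," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

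[12] C. H. Dowker, "On minimum circumscribed polygons," *Bull. Amer. Math. Soc.*, vol. 50, 1944.

[13] L. Fejes Tóth, *Lagerungen in der Ebene, auf der Kugel und im Raum*. Springer, 1953.

[14] G. Fejes Tóth, "Covering the plane by convex discs," *Acta Math. Acad. Sci. Hungar.*, vol. 23, 1972.

[15] K. Kedem, R. Livne, J. Pach, and M. Sharir, "On the union of Jordan regions and collision-free translational motion amidst polygonal obstacles," *Discrete Comput. Geom.*, vol. 1, 1986.

[16] D. Malak, M. Al-Shalash, and J. G. Andrews, "Spatially correlated content caching for device-to-device communications," arXiv:1609.00419.

[17] A. Malik, B. Serbetci, E. Parrinello, and P. Elia, "Fundamental limits of stochastic shared caches networks," arXiv:2005.13847.

[18] R. Kershner, "The number of circles covering a set," *Amer. J. Math.*, vol. 61, 1939.

[19] M. Raab and A. Steger, "Balls into bins: A simple and tight analysis," in *Proc. RANDOM*, 1998.

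[20] M. A. Maddah-Ali and U. Niesen, "Decentralized coded caching attains order-optimal memory-rate tradeoff," *IEEE/ACM Trans. Netw.*, vol. 23, 2015.
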